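# EXTREMAL DISTRIBUTIONS AND THE LEE–YANG PROPERTY: A GENERAL CRITERION AND SOME EXAMPLES

Claude

*Autonomous unpublished manuscript*

We ask which laws on the line are, up to reflection, the only minimizer of $E[u(X-Y)]$ under fixed mean and variance, for some continuous $u$ of at most quadratic growth. For a density which lives on a compact interval and is bounded away from zero there, this is so if and only if all zeros of the characteristic function are real and simple. It is never so for a positive continuous density on the whole line. The weak limits of the solutions of the first kind are exactly the standardized Lee–Yang laws.

AMS *subject classifications.* Primary 60E15; Secondary 60E10, 49K27, 30D15.

*Key words and phrases.* Characterizations of probability distributions, expectation inequalities, inverse extremal problems, Lee–Yang property, positive definite functions.

## 1. Introduction

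This article is concerned with an inverse problem: given a probability law, decide whether a translation invariant extremal problem singles it out. The plan is to use the second variation to show that the Lagrange kernel of such a problem is positive definite on the relevant interval. The kernel can then be eliminated, and what remains is a question about the zeros of a characteristic function.

We start from the classical case.

EXAMPLE 1 Let $X$ and $Y$ be independent real random variables with the same law, which is *standardized*:

$$E[X]=0,\qquad \operatorname{Var}(X)=1. \tag{1}$$

Then $E|X-Y|$ is largest precisely for the uniform law. This was found by Plackett (1947) and proved by Hartley and David (1954). Mattner (1993) derived it from a Lagrange multiplier rule and asked which other laws solve problems of the same type. His Theorem 4 says that the normal law is never the only solution of

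$$E[u(X-Y)]\overset{!}{=}\min\quad\text{subject to (1)}, \tag{2}$$

if $u$ grows at most quadratically. What does the uniform law have that the normal law lacks?

By a *kernel* we shall mean an even continuous function $u$ with $|u(x)|\le A(1+x^2)$ for some $A$. An odd part would not affect (2). If $\mu$ solves (2), so does its reflection $\check\mu$. We call $\mu$ *characterizable* if, for some kernel, the set of solutions is $\{\mu,\check\mu\}$.

Our main result, Theorem 3, concerns laws whose density $f$ and distribution function $F$ satisfy

$$F(1-F)\le Cf\quad\text{almost everywhere, for some } C<\infty. \tag{3}$$

This is the isoperimetric condition studied by Bobkov and Houdré (1997). It holds for log-concave densities, and for densities bounded away from zero on a compact supporting interval. We show that *a characterizable law satisfying (3) has bounded support, and all complex zeros of its characteristic function are real and simple.* For densities bounded away from zero the converse holds too. For densities vanishing to finite order at the endpoints, exactly one further condition is needed. Among the densities proportional to $(1-x^2)^\alpha$, for instance, those with $\alpha\le2$ are characterizable after scaling, and the others are not.

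Reality of the zeros is the Lee–Yang property of statistical mechanics; see Newman (1975) and Newman and Wu (2020). Theorem 4 shows that the weak closure of the characterizable laws satisfying (3) is the whole standardized Lee–Yang class.

The closest earlier result I know is due to Connes and van Suijlekom (2025), and has its roots in the Carathéodory–Fejér theorem on Toeplitz matrices. They prove that if a convolution form on an interval has a simple isolated lowest eigenvalue with an even eigenfunction, then the Fourier transform of that eigenfunction has only real zeros. In (2) one minimizes over positive measures under a variance constraint. Positivity of the form and symmetry of the solution have to be proved, and the null space can have dimension greater than one even when the solution is unique (Example 5). For the direct problem, where the kernel is given, see Frank (2022) and Shu (2025). Kernels whose spectrum lies in the zero set of the Fourier transform of a desired configuration are familiar from the study of crystalline ground states, as in Sütő (2005).

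Discontinuous kernels, which Mattner's theorem admits, are not treated here. Neither are disconnected supports or higher dimensions.

## 2. A General Criterion

Write $\hat\mu(t)=\int e^{itx}d\mu(x)$, and let $Z(\mu)$ be the set of real zeros of $\hat\mu$. For a signed measure $h$ we put $M_h(s)=\int e^{sx}dh(x)$ when this exists. Densities are identified with the corresponding measures. Derivatives $Dh=h'$ are taken in the sense of generalized functions, so that $M_{h'}(s)=-sM_h(s)$.

THEOREM 1 *Let $\mu$ be a standardized law whose support is an interval of length $L\le\infty$. If $\mu$ solves (2) for the kernel $u$, then there are $c,\lambda\in\mathbb R$ and a finite positive measure $\rho$, concentrated on $Z(\mu)$, such that*

$$u(x)=c+\lambda x^2+\int\cos(tx)\,d\rho(t),\qquad |x|\le L. \tag{4}$$

*Conversely, $\mu$ solves (2) if (4) holds and the left side of (4) is at least the right side for $|x|>L$.*

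For the normal law, $Z(\mu)$ is empty and $L=\infty$. So $u$ is a quadratic polynomial, which is Mattner's theorem for continuous kernels.

We shall use the theorem of Krein (1940), which is Bochner's theorem if $L=\infty$: a continuous function $w$ on $(-L,L)$ for which $w(x-y)$ is positive semidefinite on $(0,L)^2$ is the restriction of the Fourier transform of a finite positive measure. The difficulty is that the second variation gives positivity only on a hyperplane. For bounded supports we overcome it by reflecting a zero of a transform, a device borrowed from the theory of de Branges (1968).

PROOF. Under the assumptions of the converse, every standardized law $\nu$ satisfies

$$E[u(X-Y)]\ge c+2\lambda+\int|\hat\nu|^2d\rho\ge c+2\lambda, \tag{5}$$

with equality throughout for $\nu=\mu$. This proves the converse.

Now let $\mu$ be a solution, with support $S$. Let $\mathcal M$ be the space of real signed measures $h$ on $S$ with $\int(1+x^2)\,d|h|<\infty$. Let $\mathcal G\subset\mathcal M$ consist of the measures $g\mu$ with $g$ bounded. Since $1,x,x^2$ are linearly independent in $L^1(\mu)$, the moments of orders $0,1,2$ of a member of $\mathcal G$ can be prescribed at will. Fix $h_0\in\mathcal G$ with moments $0,0,1$.

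*Step 1: the two variations.* If $h\in\mathcal G$ has moments $0,0,0$, then $\mu+\varepsilon h$ is a standardized law for small $|\varepsilon|$. Hence $\int(u*\mu)\,dh=0$. It follows that the continuous function $u*\mu$ agrees on $S$ with a polynomial of degree at most 2. We can therefore choose $c,\lambda$ such that $w(x):=u(x)-c-\lambda x^2$ satisfies $(w*\mu)(x)=\alpha x$ on $S$, for some $\alpha$. Put

$$B(h,k):=\iint w(x-y)\,dh(x)\,dk(y),\qquad \Lambda(h):=\int(x^2-1)\,dh(x).$$

Then $B(\mu,\mu)=0$. By translation invariance, $B(\nu,\nu)\ge0$ for every law $\nu$ of variance one, whatever its mean.

Let $h\in\mathcal G$ have moments $0,m,0$. For small $|\varepsilon|$, the measure $\nu=\mu+\varepsilon h+\varepsilon^2m^2h_0$ is a law of variance one. Thus

$$0\le B(\nu,\nu)=2\varepsilon\alpha m+\varepsilon^2B(h,h)+O(|\varepsilon|^3).$$

Taking $m\ne0$ shows that $\alpha=0$, so

$$B(\mu,h)=0,\qquad h\in\mathcal M. \tag{6}$$

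We also get $B(h,h)\ge0$. By (6) we may add multiples of $\mu$ to $h$, so this inequality holds for all $h\in\mathcal G$ with $\Lambda(h)=0$.

Given $h\in\mathcal M$, divide $S\cap[-n,n]$ into nondegenerate intervals $I$ of length at most $1/n$, and put $h_n=\sum_I h(I)\,\mu(\,\cdot\mid I)\in\mathcal G$. By dominated convergence,

$$B(h_n,h_n)\to B(h,h),\qquad B(h_n,h_0)\to B(h,h_0),\qquad \Lambda(h_n)\to\Lambda(h). \tag{7}$$

Applying the preceding inequality to $h_n-\Lambda(h_n)h_0$, we obtain

$$B(h,h)\ge0\quad\text{for } h\in\mathcal M \text{ with } \Lambda(h)=0. \tag{8}$$

*Step 2: removing the side condition when $S$ is unbounded.* Choose $a\ne0$ with $S+a\subset S$, and let $\mu_a$ be the translate of $\mu$ by $a$. Then $\Lambda(\mu_a)=a^2$, and $w*\mu_a=0$ on $S+a$. Any finitely supported $h$ can be translated into $S+a$ without changing $B(h,h)$. After this translation, (8) applied to $h-a^{-2}\Lambda(h)\mu_a$ gives $B(h,h)\ge0$.

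*Step 3: removing the side condition when $S$ is bounded.* Let $h\in\mathcal G$. We claim that $B(h,h)\ge0$. By (6) and (8) we may assume $h(\mathbb R)=0$ and $\Lambda(h)\ne0$. The function $H=M_h/M_\mu$ is smooth and bounded on $\mathbb R$, and $H(0)=0$. By (1),

$$\Lambda(h)=(M_h/M_\mu)''(0), \tag{9}$$

and this identity is valid for every member of $\mathcal M$.

For $\tau>0$ define

$$k(x)=e^{-\tau x}\int_{(-\infty,x]}e^{\tau y}\,d\big(h-H(\tau)\mu\big)(y).$$

This function has bounded variation, vanishes outside $S$, and satisfies $k'+\tau k=h-H(\tau)\mu$. Put $h_\tau=k'-\tau k\in\mathcal M$. Since $w$ is even and $(k*\check k)'$ is odd, we have $B(k',k)=0$. Hence, by (6),

$$B(h_\tau,h_\tau)=B(k'+\tau k,\,k'+\tau k)=B(h,h).$$

On the other hand,

$$\frac{M_{h_\tau}(s)}{M_\mu(s)}=\frac{s+\tau}{s-\tau}\,\big(H(s)-H(\tau)\big),$$

so that (9) yields

$$\Lambda(h_\tau)=-H''(0)+4\,\frac{H(\tau)-\tau H'(0)}{\tau^2}.$$

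This continuous function of $\tau$ tends to $\Lambda(h)$ as $\tau\to0$, and to $-\Lambda(h)$ as $\tau\to\infty$. It therefore has a zero, and at that zero (8) proves the claim. By (7), the claim extends to all $h\in\mathcal M$.

*Step 4.* In both cases Krein's theorem applies. As $w$ is real and continuous, $w(x)=\int\cos(tx)\,d\rho(t)$ for $|x|\le L$, with $\rho$ finite and positive. Finally, $0=B(\mu,\mu)=\int|\hat\mu|^2d\rho$ shows that $\rho$ is concentrated on $Z(\mu)$. ∎

To eliminate the kernel, put

$$\mathcal C(\mu):=\{\nu\text{ standardized}:\ \operatorname{diam}\operatorname{supp}\nu\le L,\ \ \hat\nu=0\text{ on }Z(\mu)\}.$$

COROLLARY *Let $\mu$ be as in Theorem 1. Every problem (2) solved by $\mu$ is solved by all members of $\mathcal C(\mu)$, and for some kernel there are no further solutions. Hence $\mu$ is characterizable if and only if $\mathcal C(\mu)=\{\mu,\check\mu\}$.*

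PROOF. By (4), the expectation in (2) equals $c+2\lambda$ throughout $\mathcal C(\mu)$. For the second assertion, let $(t_j)$ be dense in $Z(\mu)$ and take

$$u(x)=\sum_j2^{-j}\cos(t_jx)+(|x|-L)_+^2 .$$

The sum is omitted if $Z(\mu)$ is empty, and the last term is omitted if $L=\infty$. Under a standardized law $\nu$, the expectation is $\sum_j2^{-j}|\hat\nu(t_j)|^2+E(|X-Y|-L)_+^2$. This is nonnegative, and vanishes exactly for $\nu\in\mathcal C(\mu)$. ∎

## 3. Examples

We first return to the uniform law, then deal with unbounded supports, and then come to the main result.

EXAMPLE 1 (CONT.) Here $L=2\sqrt3$, and the zeros of $\hat\mu$ are the nonzero multiples of $2\pi/L$. Formula (4) becomes the Fourier expansion of the second Bernoulli polynomial,

$$-|x|=-\frac L6-\frac{x^2}{L}+\frac{L}{\pi^2}\sum_{j\ge1}\frac{\cos(2\pi jx/L)}{j^2},\qquad |x|\le L.$$

For $|x|>L$ the left side is the larger one. So (5) gives Plackett's bound $E|X-Y|\le L/6+2/L=2/\sqrt3$.

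EXAMPLE 2 Does the normal law fail only because its characteristic function has no zeros? It does not. The positivity of its density is already enough.

THEOREM 2 *Let the standardized law $\mu$ have an unbounded interval $S$ as its support, and a density $f$ which is bounded away from zero on compact subsets of the interior of $S$. Then every problem (2) solved by $\mu$ has infinitely many solutions.*

PROOF. After a reflection, $S=\mathbb R$ or $S=[a,\infty)$. Put $\theta=\mu([-1,1])>0$ and

$$\kappa_1(y)=\big(\mu([y-2,y+2])+e^{-|y|}\big)\,1(|y|>T).$$

The moments of $\kappa_1$ of orders $0,1,2$ are finite and tend to zero as $T\to\infty$. Let $\kappa_2$ have the same three moments, be a polynomial of degree at most 2 on $[0,1]$, and vanish elsewhere. Fix $T$ so large that $|\kappa_2|\le\theta$.

The function $h=f*(\kappa_1-\kappa_2)$ is bounded and continuous, and its moments of orders $0,1,2$ vanish. For $|x|>T+1$ we have

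$$(f*\kappa_1)(x)>\int_{[-1,1]}\mu([x-z-2,\,x-z+2])\,d\mu(z)\ge\theta\,\mu([x-1,x+1])\ge(f*\kappa_2)(x).$$

If $S=[a,\infty)$, then also $f*\kappa_1>0=f*\kappa_2$ on $(-\infty,a]$. In either case $\{h\le0\}$ is a compact subset of the interior of $S$. Thus $f+\varepsilon h$ is a standardized probability density for all small $\varepsilon>0$. Its characteristic function has the factor $\hat\mu$, so it belongs to $\mathcal C(\mu)$. ∎

EXAMPLE 3 Isolated zeros of the density can change the answer. Consider the density of Bohman (1960),

$$f(x)=\frac{4\pi\cos^2(x/2)}{(\pi^2-x^2)^2},\qquad x\in\mathbb R.$$

It has variance $\pi^2$, and its characteristic function vanishes for $|t|\ge1$. We recall why it is the only centred law with these two properties.

By the Fejér–Riesz–Akhiezer factorization (Boas (1954), Section 7.5) and the Paley–Wiener theorem, any such law has a density $|\hat G|^2$, with $G\in L^2(\mathbb R)$ supported in $[-\frac12,\frac12]$. The variance is $\int|G'|^2/\int|G|^2$, with $G'$ taken on the whole line. By Wirtinger's inequality this equals $\pi^2$ only if $G$ is a multiple of $\cos\pi t$ on $[-\frac12,\frac12]$, which gives $f$.

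By the Corollary, the standardized version of $f$ is characterizable. Its support is $\mathbb R$ and its third absolute moment is infinite. So some condition like (3) is needed in the next theorem.

EXAMPLE 4 Which laws satisfying (3) are characterizable? Note that (3) forces the support to be an interval, with $f$ essentially bounded away from zero on compact subsets of its interior.

THEOREM 3 *Let $\mu$ be a standardized law with a density $f$ satisfying (3).*

*(a) If $\mu$ is characterizable, then its support is bounded, and all zeros of the entire function $\hat\mu$ are real and simple.*

*(b) Conversely, let the support be bounded and all zeros be real and simple. Then $\mu$ is symmetric, with support $[-R,R]$, say. Suppose further that, for some $c,\beta>0$,*

$$\mu([R-y,R])\ge cy^\beta\quad\text{for all small } y>0. \tag{10}$$

*If $\beta<2$, then $\mu$ is characterizable. For arbitrary $\beta$, it is characterizable if and only if there is no real $a\ne0$ for which*

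$$f+af'+\tfrac12a^2f'' \tag{11}$$

*is a positive measure on $\mathbb R$.*

*In particular, a standardized density which lives on a compact interval and is bounded away from zero there is characterizable if and only if its characteristic function has only real and simple zeros.*

PROOF OF (a). By Theorem 2, the support is a compact interval $[x_0,x_1]$. Suppose that $M_\mu$ has a zero $z$ which is either off the imaginary axis or multiple. Since $M_\mu>0$ on $\mathbb R$, the point $z$ is not real, and $\bar z$ is a zero of the same order. Put

$$q(s)=(s-z)(s-\bar z)=s^2+q_1s+q_0 .$$

Then $M_\mu/q$ is entire and still vanishes on $iZ(\mu)$.

Let $e(y)=(e^{-zy}-e^{-\bar zy})/(\bar z-z)$. This is the real solution of $q(-D)e=0$ with $e(0)=0$ and $e'(0)=1$. From $M_\mu(z)=M_\mu(\bar z)=0$ we get

$$k(x):=\int_{-\infty}^xe(x-y)f(y)\,dy=-\int_x^\infty e(x-y)f(y)\,dy .$$

So $k$ vanishes outside $[x_0,x_1]$, satisfies $q(-D)k=f$, and has $M_k=M_\mu/q$. The two representations show that $|k|+|k'|$ is at most a constant times $\min(F,1-F)$. By (3) and the differential equation,

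$$|k|+|k'|+|k''|\le C'f\quad\text{almost everywhere}.$$

For small $\varepsilon$, put $\delta=((q_1+\varepsilon)^2-q_1^2)/(2q_0)$ and $r(s)=q(s)+\varepsilon s+\delta s^2$. Then $f-\varepsilon k'+\delta k''$ is a probability density on $[x_0,x_1]$, with transform $rM_\mu/q$. The choice of $\delta$ makes $(\log r)''(0)=(\log q)''(0)$, so its variance is one. After centring, it belongs to $\mathcal C(\mu)$.

Different values of $\varepsilon$ give different centred laws, because a function $e^{\gamma s}r(s)$ determines the polynomial $r$. By the Corollary, $\mu$ is not characterizable.

PROOF OF (b). Let $\pm t_j$ be the zeros of $\hat\mu$. Hadamard's factorization and (1) give

$$M_\mu(s)=\prod_j\Big(1+\frac{s^2}{t_j^2}\Big),\qquad 2\sum_jt_j^{-2}=1. \tag{12}$$

Hence $\mu$ is symmetric.

Suppose first that (11) is a positive measure for some $a\ne0$. It lives on $[-R,R]$ and has transform $(1-as+\frac12a^2s^2)M_\mu(s)$, so its mass and variance are one. Its centred version is a member of $\mathcal C(\mu)$ different from $\mu$. Thus $\mu$ is not characterizable.

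Now let $\nu\in\mathcal C(\mu)$ with $\nu\ne\mu$. We shall show that $\beta\ge2$ and that (11) is positive for some $a\neq0$. Since the zeros of $\hat\mu$ are real and simple, $g=M_\nu/M_\mu$ is entire. Denote its zeros, with multiplicities, by $z_j$. The Hadamard factorizations of $M_\nu$ and $M_\mu$ give

$$g(s)=e^{\gamma_0s}\prod_j\Big(1-\frac s{z_j}\Big)e^{s/z_j},\qquad G(s):=g(s)g(-s)=\prod_j\Big(1-\frac{s^2}{z_j^2}\Big).$$

We use the theorem of Titchmarsh (1926): if the support of a law has diameter $\ell<\infty$, then its transform has $\ell r/\pi+o(r)$ zeros in the disc $|s|\le r$. (His statement for densities extends to all laws by convolution with a uniform law.) The diameter for $\nu$ is at most that for $\mu$. So the number $n(r)$ of the $z_j$ in this disc is $o(r)$, and

$$\log|G(s)|\le\int_0^\infty\frac{2|s|^2\,n(r)}{r(r^2+|s|^2)}\,dr=o(|s|).$$

For real $s$ of large modulus, we have $M_\nu(s)M_\nu(-s)\le e^{2R|s|}$, while (10) gives $M_\mu(s)\ge c\,e^{R|s|-1}|s|^{-\beta}$. Hence $G(s)=O(|s|^{2\beta})$ on the real axis. An entire function of exponential type zero with such a bound is a polynomial of degree at most $2\beta$, by the Phragmén–Lindelöf principle (Boas (1954), Section 6.2).

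Consequently $g(s)=e^{\gamma s}p(s)$, where $\gamma$ is real and $p$ is a real polynomial of degree $m\le\beta$ with $p(0)=1$. As $g>0$ on $\mathbb R$, the degree $m$ is even and the leading coefficient is positive. If $m=0$, comparison of the means gives $\gamma=0$ and $\nu=\mu$. So $2\le m\le\beta$. Moreover,

$$\nu_0:=p(-D)\mu$$

is a translate of $\nu$, hence a positive measure, and it lives on $[-R,R]$.

If $m=2$, equality of the variances gives $(\log p)''(0)=0$. This means $p(s)=1-as+\frac12a^2s^2$ with $a\ne0$, and then $\nu_0$ is the measure (11).

If $m\ge4$, let $K$ be the fundamental solution of $p(-D)$ which vanishes on $(-\infty,0]$. It belongs to $C^2(\mathbb R)$, and for $y\ge0$ it is a power series beginning with a positive multiple of $y^{m-1}$. Therefore $f=K*\nu_0$ belongs to $C^2(\mathbb R)$. Also $K$ and $K''$ are positive just to the right of $0$, and

$$\frac{K'(y)^2}{K(y)K''(y)}\to\frac{m-1}{m-2}<2\qquad(y\downarrow0).$$

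So there is an $\eta>0$ such that $K+aK'+\frac12a^2K''\ge0$ on $(-\infty,\eta]$ for every real $a$. Convolving with $\nu_0$, we see that (11) is nonnegative on $(-\infty,-R+\eta]$ for every $a$. By symmetry the same holds on $[R-\eta,\infty)$. On the remaining compact interval, $f$ is bounded away from zero and $f',f''$ are bounded. Hence (11) is nonnegative everywhere if $|a|$ is small. This proves (b).

For the last assertion of the theorem, note that such a density satisfies (3), and satisfies (10) with $\beta=1$. ∎

EXAMPLE 5 How restrictive is the condition involving (11)? It is invariant under scaling, so we need not standardize.

Let $f(x)$ be proportional to $(1-x^2)^\alpha$ on $(-1,1)$, with $\alpha>-1$. Then (3) holds, and (10) holds with $\beta=\alpha+1$. The characteristic function is a multiple of $t^{-\alpha-1/2}J_{\alpha+1/2}(t)$, whose zeros are real and simple (Watson (1944), Chapter 15). This settles the case $\alpha<1$. Inside the interval, (11) is a positive multiple of

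$$(1-x^2)^{\alpha-2}\Big\{(1-x^2-a\alpha x)^2+a^2\alpha\big[(\alpha-2)x^2-(1-x^2)\big]\Big\}.$$

For $1\le\alpha\le2$ and $a\ne0$, this is negative at the point of $(-1,1)$ where the square vanishes. For $\alpha>2$, the square bracket is positive near $\pm1$ and there are no boundary terms, so (11) is positive for small $|a|$. Since asymmetric laws are excluded by Theorem 3, we conclude:

*A standardized beta law is characterizable if and only if its two parameters are equal and at most 3.*

For $\alpha=2$, the three functions $f,f',f''$ all lie in the null space of the form $B$ of Section 2, although the solution is unique for a suitable kernel.

Next consider a sum of $n$ independent uniform variables. Its density is log-concave and satisfies (10) with $\beta=n$. For $n=2$, the zeros are simple exactly when the ratio of the two widths is irrational. Also $f''$ has a negative atom, so (11) is never positive. For $n\ge3$, the function $f''$ is bounded, and near the endpoints $f$ is a multiple of $y^{n-1}$, where $y$ is the distance to the endpoint. Since $y^2+(n-1)ay+\frac12(n-1)(n-2)a^2\ge0$, the expression (11) is positive for small $|a|$. Hence:

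*A standardized sum of $n$ independent uniform variables is characterizable if and only if $n=1$, or $n=2$ and the widths are incommensurable.*

EXAMPLE 6 Which laws can be approximated by characterizable ones satisfying (3)? Call a standardized law a *Lee–Yang law* if it is symmetric, $E[e^{\varepsilon X^2}]<\infty$ for some $\varepsilon>0$, and its characteristic function has only real zeros. By Newman (1975), Proposition 2, such a law satisfies

$$M_\mu(s)=e^{bs^2/2}\prod_j\Big(1+\frac{s^2}{t_j^2}\Big),\qquad b\ge0,\quad t_j>0,\quad b+2\sum_jt_j^{-2}=1, \tag{13}$$

where the product may be finite or empty.

THEOREM 4 *A law is a weak limit of characterizable laws satisfying (3) if and only if it is a Lee–Yang law. The approximating densities can be chosen to be polynomials on compact intervals, strictly positive up to and including the endpoints.*

PROOF. By Theorem 3 and (12), a characterizable law satisfying (3) is symmetric and has $|M_\mu(s)|\le e^{|s|^2/2}$. Along a weakly convergent sequence of such laws, the transforms therefore converge locally uniformly in $\mathbb C$. The limit law is standardized and symmetric, and obeys the same bound. By Hurwitz's theorem it is a Lee–Yang law.

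Conversely, let $\mu$ satisfy (13). We approximate it in three steps. In each step the variances converge along with the laws, so we may standardize at the end.

*Step 1: finitely many zeros.* Fix a small $\eta>0$. Put $v=b+\eta$ and $\Pi_m(s)=\prod_{j\le m}(1+s^2/t_j^2)$. Let $\phi$ be the $N(0,v)$ density, and put $f_m=\Pi_m(D)\phi$. We claim that $f_m>0$ everywhere for large $m$. If the product in (13) is finite, we use all its factors and the claim is clear.

Otherwise, $\hat f_m(t)\to e^{-\eta t^2/2}\hat\mu(t)$. The convergence is dominated by $e^{-vt^2/2}\prod_j(1+t^2/t_j^2)$, which is integrable since the product is $e^{o(t^2)}$. So $f_m$ converges uniformly to the positive continuous density of $\mu*N(0,\eta)$. It suffices to prove positivity for large $x$, uniformly in $m$, since $f_m$ is even.

For $s>0$, put $x=vs+\Pi_m'(s)/\Pi_m(s)$. This is continuous in $s$ and lies between $vs$ and $(v+1)s$. Fourier inversion along the vertical line through $s$ gives

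$$f_m(x)=\frac{e^{vs^2/2-sx}\,\Pi_m(s)}{2\pi}\int_{\mathbb R} e^{-vt^2/2}\prod_\zeta(1+\zeta)e^{-\zeta}\,dt, \tag{14}$$

where $\zeta$ runs through the $2m$ numbers $it/(s\pm it_j)$, $j\le m$. We have

$$\sum_\zeta|\zeta|^2\le2t^2\sigma(s),\qquad \sigma(s):=\sum_{j\ge1}\frac1{s^2+t_j^2}\to0\quad(s\to\infty).$$

Now $|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}$ for all $\zeta$, and $|(1+\zeta)e^{-\zeta}-1|\le|\zeta|^2$ for $|\zeta|\le1$. So the product in (14) has modulus at most $e^{t^2\sigma(s)}$. For fixed $t$ it tends to 1 as $s\to\infty$, uniformly in $m$. By dominated convergence, the integral is positive for all $s\ge s_0$, with $s_0$ independent of $m$. Hence $f_m(x)>0$ for $x\ge(v+1)s_0$, and the claim follows.

Fix such an $m$. Then $f_m=Q\phi$, where $Q$ is a polynomial which is positive on $\mathbb R$.

*Step 2: bounded support.* For large even $N$, put $R^2=2vN$ and $\vartheta(x)=1-x^2/R^2$. Let $\phi_N$ be the probability density proportional to $\vartheta^N$ on $[-R,R]$. Induction on $j$ shows that $D^j\vartheta^N=\vartheta^{N-j}H_{j,N}$, where $H_{j,N}$ is a polynomial of degree at most $j$ whose coefficients converge to those of $\phi^{(j)}/\phi$.

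Write $\Pi_m(s)=\sum_j a_js^j$. On $[-R,R]$, the function $\Pi_m(D)\phi_N$ is a positive multiple of

$$\vartheta^{N-2m}Q_N,\qquad Q_N=\sum_{j\le2m}a_j\vartheta^{2m-j}H_{j,N}.$$

Here $0\le\vartheta\le1$, and the leading coefficient of $a_{2m}H_{2m,N}$ tends to $a_{2m}v^{-2m}>0$. So that term dominates the others on $x_*\le|x|\le R$, for some $x_*$ independent of large $N$. On $|x|\le x_*$ we have $Q_N\to Q$ uniformly. Thus $Q_N>0$ on $[-R,R]$ for large $N$, and $\Pi_m(D)\phi_N$ is a probability density. Its characteristic function tends to $\hat f_m$ as $N\to\infty$.

*Step 3: positivity at the endpoints.* Suppose that a density equals $\vartheta^{2r}P$ on $[-R,R]$ and vanishes elsewhere, with $r\ge1$ and a polynomial $P>0$ on $[-R,R]$. Its second derivative is $\vartheta^{2r-2}P_1$, where $P_1$ is a polynomial with $P_1(\pm R)>0$. For small $\varepsilon>0$, the operator $1+\varepsilon D^2$ therefore produces a density of the same form, with $r-1$ in place of $r$.

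Apply this $(N-2m)/2$ times, with very small parameters. We arrive at a density $\Pi(D)\phi_N$ which is a strictly positive polynomial on $[-R,R]$. Here $\Pi$ is an even polynomial of degree $N$ with $\Pi(0)=1$ and purely imaginary zeros. Strict positivity survives small displacements of these zeros along the imaginary axis, made in symmetric pairs. So we can arrange that $\Pi(it)\hat\phi_N(t)$ has only simple zeros, since this is true of $\hat\phi_N$ by Example 5. All these zeros are real. By Theorem 3, the standardized version of the density is characterizable.

Letting $\eta\to0$, and choosing the remaining parameters accordingly, completes the proof. ∎

We close with two consequences. First, comparing the coefficients of (12) with those of $e^{s^2/2}$, as in Newman (1975), shows that every characterizable law satisfying (3) obeys

$$E[e^{sX}]\le e^{s^2/2}\quad(s\in\mathbb R),\qquad E[X^{2n}]\le1\cdot3\cdots(2n-1),$$

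whatever the kernel may be. By Theorem 4 none of these bounds can be improved. So the normal law, which is never a unique solution, is a limit of such solutions and bounds all their even moments.

Second, Riemann's function $\Xi(t)/\Xi(0)$ is the characteristic function of a symmetric law with doubly exponential tails. The Riemann hypothesis says that its zeros are real; see Newman and Wu (2020). By Theorem 4, the hypothesis is equivalent to the statement that the standardized version of this law is a weak limit of characterizable laws satisfying (3). This is only a reformulation, and offers no evidence either way.

## REFERENCES

BOAS, R. P. (1954). *Entire Functions.* Academic Press, New York.

BOBKOV, S. G. AND HOUDRÉ, C. (1997). Isoperimetric constants for product probability measures. *Ann. Probab.* **25** 184–205.

BOHMAN, H. (1960). Approximate Fourier analysis of distribution functions. *Ark. Mat.* **4** 99–157.

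CONNES, A. AND VAN SUIJLEKOM, W. D. (2025). Quadratic forms, real zeros and echoes of the spectral action. arXiv:2511.23257.

DE BRANGES, L. (1968). *Hilbert Spaces of Entire Functions.* Prentice-Hall, Englewood Cliffs.

FRANK, R. L. (2022). Minimizers for a one-dimensional interaction energy. *Nonlinear Anal.* **216** 112691.

HARTLEY, H. O. AND DAVID, H. A. (1954). Universal bounds for mean range and extreme observation. *Ann. Math. Statist.* **25** 85–99.

KREIN, M. G. (1940). Sur le problème du prolongement des fonctions hermitiennes positives et continues. *C. R. (Doklady) Acad. Sci. URSS* **26** 17–22.

MATTNER, L. (1993). Extremal problems for probability distributions: a general method and some examples. In *Stochastic Inequalities*, IMS Lecture Notes – Monograph Series **22**.

NEWMAN, C. M. (1975). Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys.* **41** 1–9.

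NEWMAN, C. M. AND WU, W. (2020). Constants of de Bruijn–Newman type in analytic number theory and statistical physics. *Bull. Amer. Math. Soc.* **57** 595–614.

PLACKETT, R. L. (1947). Limits of the ratio of mean range to standard deviation. *Biometrika* **34** 120–122.

SHU, R. (2025). Extended convexity and uniqueness of minimizers for interaction energies. arXiv:2503.09948.

SÜTŐ, A. (2005). Crystalline ground states for classical particles. *Phys. Rev. Lett.* **95** 265501.

TITCHMARSH, E. C. (1926). The zeros of certain integral functions. *Proc. London Math. Soc.* (2) **25** 283–302.

WATSON, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
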